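\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\unit}{\bm{e}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\noise}{\bm{\eta}}
\newcommand{\bias}{\bm{\beta}}

\title{Sharp Bounds on the Bias of Post-processing\\ in Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
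Noisy counts are often projected onto a set of linear equations and non-negativity constraints before publication. Zhu, Van Hentenryck, and Fioretto bounded the bias of this step for $n$ counts and Laplace noise of scale $\lambda$. Their bound is proportional to the size of the feasible region, and it starts to decay only when the smallest count $r_m$ reaches about $n\lambda$. This paper shows that, for every system of equations, the Euclidean norm of the bias is at most eight times that of clipping each count at zero. The bias of each count is at most $2\lambda(1+\sqrt n)e^{-r_m/\lambda}$, even on unbounded regions. The paper then determines the worst-case bias of a count. With $t=r_m/\lambda$, it has order $\lambda e^{-t}(1+n/\sqrt{n+t})$ for all $n$ and $t$, and an explicit formula gives it up to a factor $1+o(1)$ as $t\to\infty$, uniformly in $n$. For hierarchical data, the dimension can be replaced by the depth of the hierarchy.
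\end{abstract}

\section{Introduction}

Published statistics are expected to be coherent: counties should add up to their state, and no population should be negative. The noise that ensures differential privacy \cite{DMNS} destroys these relations. Agencies therefore repair the noisy data, typically by moving to the nearest coherent data set. The repair costs no privacy, but it can systematically inflate some counts and deflate others. An agency choosing the granularity of a release needs to know how large this bias can be.

Zhu, Van Hentenryck, and Fioretto \cite{ZVF} proved that linear equations alone cause no bias. When non-negativity is also enforced, their main theorem \cite[Theorem 4]{ZVF} bounds the bias vector $\bias$ by
\begin{equation}\label{eq:old}
\norm{\bias}_\infty\le C'e^{-t}\sum_{i=0}^{n-1}\frac{t^i}{i!},\qquad t=\frac{r_m}{\lambda}.
\end{equation}
Here $r_m$ is the smallest entry of the true data $\bx\in\RR^n$, $\lambda$ is the scale of the Laplace noise, and $C'$ is the largest $l_\infty$-distance from $\bx$ to a feasible point. In a census, $C'$ can be as large as the population. Moreover, the factor after $C'$ is at least $1/2$ whenever $t\le n-1$. In that range, \eqref{eq:old} says little more than the trivial bound $C'$.

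This paper replaces \eqref{eq:old} by optimal bounds. It first proves that every instance satisfies
\[
\norm{\bias}_2\le4\lambda\Big(\sum_{i=1}^ne^{-2x_i/\lambda}\Big)^{1/2}
\]
(Theorem \ref{thm:main}). The constant $4$ improves to $\frac12+o(1)$ as $t\to\infty$, and $\frac12$ is the exact value when there are no equations at all. Equations can thus move bias between counts, but they enlarge its Euclidean norm by a constant factor at most.

The paper then finds the largest possible value of $\norm{\bias}_\infty$ for given $n$ and $t$ (Theorem \ref{thm:worst}). The answer is tight up to universal constants in every regime, and it is asymptotically exact as $t\to\infty$. For instance, it is $(1+o(1))\frac{\lambda}{4}\sqrt n\,e^{-t}$ when $1\ll t\ll n$. Consequently, the smallest count needed to guarantee a bias of at most $\lambda$ is $\lambda(\frac12\log n+O(1))$.

Finally, for a hierarchy of depth $D$, the paper proves $\norm{\bias}_\infty\le28D\lambda e^{-t}$ as soon as $t\ge\log(28D)$, however many regions there are (Corollary \ref{cor:tree}).

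The proof of \eqref{eq:old} isolates an event on which no non-negativity constraint matters. The analysis here allows many constraints to be active at once. It expresses the bias through the expected Lagrange multipliers, and shows that each of them is exponentially small in the expected value of the corresponding released count.

\section{Related Work}

Least-squares post-processing is central to the hierarchical method of Hay et al.\ \cite{Hay} and to the TopDown algorithm of the US Census Bureau \cite{TopDown}; see \cite{Ghazi} for a recent alternative. Without equations, the projection clips each count at zero, and the bias of count $i$ is exactly $\frac\lambda2e^{-x_i/\lambda}$. McGlinchey and Mason \cite{MM} record this formula and show that no non-negative post-processing of the Laplace mechanism is unbiased. Unbiased releases are possible when non-negativity is dropped \cite{DGGY,HIPS}.

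After \cite{ZVF}, the closest work is by Zhu, Fioretto, and Van Hentenryck \cite{ZFV}. For a single equation that fixes the sum of the counts, they bound the spread $\max_i\beta_i-\min_i\beta_i$ from above and below, using the thresholding formula for projection onto a simplex. Their bounds can be numerically sharper than the explicit ones below in that special case, but they do not cover general systems. For general systems, \eqref{eq:old} appears to be the best earlier bound.

The tools used here have classical origins. Exponential integrability under a Poincar\'e inequality goes back to Gromov and Milman \cite{GM}; see also Bobkov and Ledoux \cite{BL}. Lemma \ref{lem:product} is a version of this fact, stated for two functions in the manner of Maurey's property $(\tau)$ \cite{Maurey}. Its hyperbolic test function was suggested by an inequality of Friedman and Tillich \cite{FT}. Lemma \ref{lem:twopoint} refines the usual proof that projections are firmly non-expansive.

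\section{Preliminaries: Differential Privacy and Laplace Noise}

A mechanism is \emph{$\epsilon$-differentially private} if altering one record changes the probability of any set of outputs by a factor of at most $e^\epsilon$. Let $\Lap(\lambda)$ be the distribution with density $\frac1{2\lambda}e^{-|v|/\lambda}$. Adding $\Lap(\Delta/\epsilon)^n$ noise to a query of $l_1$-sensitivity $\Delta$ achieves this guarantee, and further data-independent computation preserves it \cite{DMNS}.

Throughout, $\xi$ denotes a $\Lap(1)$ variable, so $\EE\xi=0$ and $\Var\xi=2$. The function
\[
\psi(\tau)=\EE(\xi-\tau)_+=\max\{-\tau,0\}+\tfrac12e^{-|\tau|}
\]
is a decreasing bijection from $\RR$ to $(0,\infty)$. The analysis uses the Poincar\'e inequality for the Laplace distribution (see \cite{BL}): if $\bz\sim\Lap(1)^k$ and $g:\RR^k\to\RR$ is Lipschitz, then
\begin{equation}\label{eq:poincare}
\Var g(\bz)\le4\EE\norm{\nabla g(\bz)}_2^2 .
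\end{equation}

\begin{lemma}\label{lem:product}
Let $0<\theta<1$, and let $F,G:\RR^k\to[0,\infty)$ be Borel functions such that $F(\bz)G(\bz')\le e^{\theta\norm{\bz-\bz'}_2}$ for all $\bz,\bz'$. Then, under $\Lap(1)^k$,
\[
\EE F\cdot\EE G\le\Big(\frac{1+\theta^2}{1-\theta^2}\Big)^2 .
\]
\end{lemma}
\begin{proof}
By monotone convergence, assume that $F,G\le e^L$ for some $L>0$. Assume also that $G\not\equiv0$. The function
\[
f(\bz)=\sup_{\bz'}\big[\log G(\bz')-\theta\norm{\bz-\bz'}_2\big]
\]
is finite and $\theta$-Lipschitz, and it satisfies $G\le e^f$ and $F\le e^{-f}$. These properties survive truncating $f$ to $[-L,L]$, so $f$ may be taken bounded.

Choose $c$ so that $g=\sinh((f-c)/2)$ has mean zero. Since $\norm{\nabla g}_2^2\le\frac{\theta^2}4(1+g^2)$ almost everywhere, \eqref{eq:poincare} gives $\EE g^2\le\theta^2/(1-\theta^2)$. By the inequality of arithmetic and geometric means,
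\[
\big(\EE e^f\,\EE e^{-f}\big)^{1/2}\le\EE\cosh(f-c)=1+2\EE g^2\le\frac{1+\theta^2}{1-\theta^2}.\qedhere
\]
\end{proof}

\section{Settings and Goal}

An \emph{instance} consists of a public system $A\bm v=\bm b$, true data $\bx\ge\bm0$ in $\RR^n$ that satisfy it, and a noise scale $\lambda$. The noisy data are $\tilde{\bx}=\bx+\noise$ with $\noise\sim\Lap(\lambda)^n$, and the release is
\begin{equation}\tag{$P_+$}\label{program}
\hat{\bx}_+=\underset{\bm v\in\cK}{\arg\min}\norm{\bm v-\tilde{\bx}}_2,\qquad
\cK=\{\bm v\in\RR^n\mid A\bm v=\bm b,\ \bm v\ge\bm0\}.
\end{equation}
The matrix $A$ is arbitrary and $\cK$ may be unbounded. The goal is to bound the bias $\bias=\EE\hat{\bx}_+-\bx$. As above, $r_m=\min_ix_i$ and $t=r_m/\lambda$. Dividing $\bx$, $\bm b$, and $\noise$ by $\lambda$ divides $\bias$ by $\lambda$. Hence \emph{all lemmas and proofs take $\lambda=1$}.

\subsection*{Lagrange Multipliers}

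Let $\Pi$ be the orthogonal projector onto $\ker A$, and put $\delta_i=1-\Pi_{ii}\in[0,1]$. Write $\bs(\noise)$ for the solution of \eqref{program} as a function of the noise. Projections are non-expansive, so $\bs$ is $1$-Lipschitz. Also $\bs(\bm0)=\bx$.

\begin{lemma}\label{lem:kkt}
There is a Borel map $\bmu:\RR^n\to[0,\infty)^n$ of at most linear growth such that, for every $\noise$,
\begin{equation}\label{eq:kkt}
\bs(\noise)=\bx+\Pi\big(\noise+\bmu(\noise)\big),\qquad \mu_i(\noise)s_i(\noise)=0\quad\text{for all }i.
\end{equation}
\end{lemma}
\begin{proof}
The constraints are linear, so the optimality conditions place $\bs-\bx-\noise$ in $(\ker A)^\perp+\operatorname{cone}\{\unit_i\mid s_i=0\}$, where the $\unit_i$ are the standard basis vectors. Thus $\bm w=\bs-\bx-\Pi\noise$ lies in $\operatorname{cone}\{\Pi\unit_i\mid s_i=0\}$. By Carath\'eodory's theorem, $\bm w$ is a non-negative combination of a linearly independent family $\{\Pi\unit_i\}_{i\in I}$ with $s_i=0$ on $I$.

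Take the first such $I$ in a fixed ordering of the subsets of $[n]$. Let $\bmu$ consist of the coefficients, extended by zero. Each $I$ is admissible on a closed set of noise vectors, so $\bmu$ is Borel. It is obtained from $\bm w$ by one of finitely many linear maps, and $\norm{\bm w}_2\le2\norm{\noise}_2$.
\end{proof}

Set $m_i=\EE s_i=x_i+\beta_i$ and $\nu_i=\EE\mu_i$. Taking expectations in \eqref{eq:kkt} gives
\begin{equation}\label{eq:identity}
\bias=\Pi\bm\nu,\qquad\text{and hence}\qquad\norm{\bias}_2^2=\sum_{i=1}^n\beta_i\nu_i .
\end{equation}

\section{Analysis of Bias for Arbitrary Constraints}

Only counts with positive bias contribute positively to the sum in \eqref{eq:identity}, and these counts have $m_i\ge x_i$. It therefore suffices to bound $\nu_i$ in terms of $m_i$.

Fix an index $i$ and split the noise as $\noise=(a,\bz)$, where $a=\eta_i$ and $\bz$ collects the other coordinates. Define
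\[
\bar\mu(\bz)=\EE\mu_i(\xi,\bz),\qquad\bar s(\bz)=\EE s_i(\xi,\bz).
\]
Then $\EE\bar\mu=\nu_i$, $\EE\bar s=m_i$, and $\bar s$ is $1$-Lipschitz.

\subsection{A Bound with Explicit Constants}

The first lemma says that a large multiplier at one point forces a small released count at all nearby points. The parameters $\gamma$ and $\omega$ matter only in Section \ref{sec:sharp}.

\begin{lemma}\label{lem:twopoint}
Let $0<\gamma\le1$ and $0\le\omega\le(1-\gamma)\delta_i$. Suppose that $\bar\mu(\bz)\ge\psi(\tau)$. Then, for every $\bz'$, the number $S=(1+\omega)\bar s(\bz')$ satisfies
\[
S(S-\tau)\le\frac12+\frac{1+\omega}{4\gamma}\norm{\bz-\bz'}_2^2 .
\]
\end{lemma}
\begin{proof}
There is an $a\in\RR$ with
\begin{equation}\label{eq:choice}
\mu_i(a,\bz)>0\qquad\text{and}\qquad\mu_i(a,\bz)+a\ge-\tau .
\end{equation}
Otherwise $\mu_i(a,\bz)\le(-a-\tau)_+$ would hold for all $a$, strictly for $a<-\tau$, which would give $\bar\mu(\bz)<\psi(\tau)$.

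Let $a'\in\RR$ be arbitrary. Denote by $\bs,\bmu$ the values at $\noise=(a,\bz)$, and by $\bs',\bmu'$ those at $\noise'=(a',\bz')$. Put $\bu=\bs'-\bs$, $\sigma=s_i'\geq0$, and $\rho=\norm{\bz-\bz'}_2$. Then $\bu\in\ker A$, and $u_i=\sigma$ because $s_i=0$. By \eqref{eq:kkt},
\[
\norm{\bu}_2^2=\inner{\bu}{\noise'-\noise}-\inner{\bs'}{\bmu}-\inner{\bs}{\bmu'}\le\inner{\bu}{\noise'-\noise}-\sigma\mu_i .
\]
Let $U=(\norm{\bu}_2^2-\sigma^2)^{1/2}$ be the norm of the other coordinates of $\bu$. The Cauchy--Schwarz inequality and \eqref{eq:choice} yield
\[
\sigma^2+U^2\le\sigma(a'+\tau)+U\rho\le\sigma(a'+\tau)+\gamma U^2+\frac{\rho^2}{4\gamma}.
\]
Moreover, $\sigma^2=\inner{\bu}{\Pi\unit_i}^2\le(1-\delta_i)\norm{\bu}_2^2$, so $U^2\ge\delta_i\norm{\bu}_2^2\ge\delta_i\sigma^2$. Hence
\[
(1+\omega)\sigma^2-\sigma(a'+\tau)\le\frac{\rho^2}{4\gamma}.
\]
Multiply by $1+\omega$ and average over $a'=\xi$. The variable $X=(1+\omega)s_i(\xi,\bz')$ has mean $S$, so
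\[
S^2+\Var X-\tau S-\EE[\xi X]\le\frac{1+\omega}{4\gamma}\rho^2 .
\]
The claim follows from $\EE[\xi X]\le\sqrt{2\Var X}\le\Var X+\frac12$.
\end{proof}

The next lemma is a form of complementary slackness for expectations. Its constants depend on neither $n$ nor $A$.

\begin{lemma}\label{lem:slack}
For every $i$,
\[
\nu_i\,(e^{m_i}-1)\le4\qquad\text{and}\qquad\EE\big[\bar\mu^{3/2}\big]\,(e^{m_i}-1)^{3/2}\le22 .
\]
\end{lemma}
\begin{proof}
The main step is the pointwise inequality
\begin{equation}\label{eq:pointwise}
\bar\mu(\bz)\big(e^{\bar s(\bz')}-1\big)\le\tfrac75\,e^{\norm{\bz-\bz'}_2/2}.
\end{equation}
Put $S=\bar s(\bz')$ and $r=\norm{\bz-\bz'}_2/2$. One may assume that $S>0$ and $\bar\mu(\bz)>0$, and write $\bar\mu(\bz)=\psi(\tau)$. Lemma \ref{lem:twopoint} with $\gamma=1$ and $\omega=0$ gives $S(S-\tau)\le r^2+\frac12$. The task is to show that $Q=\psi(\tau)(e^S-1)e^{-r}$ is at most $\frac75$.

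If $\tau\ge0$, then $S-\tau\le r+1/\sqrt2$, and so $Q\le\frac12e^{1/\sqrt2}<1.02$.

Now let $\tau=-k<0$, and put $d=r-S$ and $\alpha=1-e^{-S}$. Then
\[
Q\le(k+\tfrac12)\,\alpha\,e^{-d},\qquad kS\le\tfrac12+2dS+d^2 .
\]
If $d<0$, then $S\ge|d|$, and so $kS\le\frac12-d^2$. Since $\alpha\le\min\{1,S\}$, this gives $Q\le(1-d^2)e^{|d|}$. The last expression is largest at $|d|=\sqrt2-1$, where it is below $1.26$.

If $d\ge0$, use $\alpha/S\le1-\alpha/2$, which restates $\tanh(S/2)\le S/2$. Then
\[
Qe^d\le(2d+\tfrac12)\alpha+(d^2+\tfrac12)(1-\tfrac\alpha2)\le\max\big\{d^2+\tfrac12,\ \tfrac12d^2+2d+\tfrac34\big\},
\]
because the middle expression is affine in $\alpha\in[0,1]$. The first entry of the maximum is at most $(4e^{-2}+\frac12)e^d<\frac75e^d$. The second is at most $\frac75(1+d+\frac12d^2)\le\frac75e^d$, since $0.2d^2-0.6d+0.65>0$. This proves \eqref{eq:pointwise}.

Lemma \ref{lem:product} with $\theta=\frac12$ now gives $\nu_i\,\EE[e^{\bar s}-1]\le\frac75(\frac53)^2<4$. Raising \eqref{eq:pointwise} to the power $\frac32$ and taking $\theta=\frac34$ gives
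\[
\EE\big[\bar\mu^{3/2}\big]\,\EE\big[(e^{\bar s}-1)^{3/2}\big]\le(\tfrac75)^{3/2}(\tfrac{25}7)^2<22 .
\]
Jensen's inequality finishes both claims.
\end{proof}

These estimates give the first main result.

\begin{theorem}\label{thm:main}
For every instance, the bias of program \eqref{program} satisfies
\[
\norm{\bias}_2\le4\lambda\Big(\sum_{i=1}^ne^{-2x_i/\lambda}\Big)^{1/2}
\qquad\text{and}\qquad
\norm{\bias}_\infty\le2\lambda\,(1+\sqrt n)\,e^{-r_m/\lambda}.
\]
\end{theorem}
\begin{proof}
Let $p_i=e^{-x_i}\le1$. Every $i$ satisfies
\begin{equation}\label{eq:term}
\beta_i\nu_i\le4p_i\max\{\beta_i,p_i\}.
\end{equation}
Indeed, this is clear if $\beta_i\le0$. If $\beta_i>0$, then $e^{m_i}-1\ge(1+\beta_i-p_i)/p_i$, and Lemma \ref{lem:slack} gives
\[
\beta_i\nu_i\le4p_i\,\frac{\beta_i}{\beta_i+1-p_i}.
\]
The fraction is at most $\beta_i$ when $\beta_i\ge p_i$, and at most $p_i$ when $\beta_i\le p_i$.

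The right side of \eqref{eq:term} is at most $\frac12\beta_i^2+8p_i^2$. Summing and using \eqref{eq:identity} yields $\norm{\bias}_2^2\le16\norm{\bm p}_2^2$, which is the first claim.

The right side of \eqref{eq:term} is also at most $\beta_i^2+4p_i^2$. Fix $j$ and use this in \eqref{eq:identity} for all $i\ne j$ to get
\[
\beta_j^2\le4p_j\max\{\beta_j,p_j\}+4\sum_{i\ne j}p_i^2 .
\]
So either $|\beta_j|\le p_j$ or $(|\beta_j|-2p_j)^2\le4\norm{\bm p}_2^2$. In both cases, $|\beta_j|\le2p_j+2\norm{\bm p}_2\le2(1+\sqrt n)e^{-t}$.
\end{proof}

The New Mexico example of \cite{ZVF} shows the size of the gain. It has $33$ counties, $r_m=348$, and $\lambda=5$, and the bound reported there is $0.29$. For Laplace noise with these parameters, Theorem \ref{thm:main} gives $\norm{\bias}_\infty<5\cdot10^{-29}$.

\subsection{The Optimal Constant for Large Counts}\label{sec:sharp}

When $m_i$ is large, the constant $4$ in Lemma \ref{lem:slack} can be lowered to $\frac12+o(1)$, and the equations provide additional decay.

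\begin{lemma}\label{lem:sharp}
As $m_i\to\infty$, uniformly over all dimensions, instances, and indices $i$,
\[
\nu_i\le\big(\tfrac12+o(1)\big)\,e^{-m_i}\max\big\{e^{-\delta_im_i},\,1/m_i\big\}.
\]
\end{lemma}
\begin{proof}
Let $m=m_i$ be larger than a suitable universal constant, and set
\[
H=m^{1/4},\qquad\delta=\min\Big\{\delta_i,\frac{\log m}m\Big\},\qquad\omega=\Big(1-\frac1H\Big)\delta,\qquad M=(1+\omega)m .
\]
Then $m\le M\le m+\log m$ and $e^{-M}=(1+o(1))e^{-m}e^{-\delta m}$. It is therefore enough to prove that $\nu_i\le(\frac12+o(1))e^{-M}$.

The function $S=(1+\omega)\bar s$ has mean $M$. Let $\ell=\frac12e^{H-M}$, and consider the truncations
\[
F=\min\{\bar\mu,\ell\},\qquad S_1=\min\{S,M+H\}.
\]
If $F(\bz)>0$, write $F(\bz)=\frac12e^{-\tau}$. Then $\tau\ge M-H\ge m/2$ and $\bar\mu(\bz)\ge\psi(\tau)$. With $\rho=\norm{\bz-\bz'}_2$, Lemma \ref{lem:twopoint} for $\gamma=1/H$ gives $S(\bz')(S(\bz')-\tau)\le\frac12(1+H\rho^2)$. Hence $S(\bz')-\tau\le(1+H\rho^2)/m$. Also $S_1(\bz')-\tau\le2H$. Bounding a minimum by a geometric mean,
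\[
S_1(\bz')-\tau\le\frac1m+\min\Big\{2H,\frac{H\rho^2}m\Big\}\le\frac1m+\frac{\sqrt2}H\,\rho .
\]
Lemma \ref{lem:product} thus applies to $2F$ and $e^{S_1-1/m}$ with $\theta=\sqrt2/H$. Together with Jensen's inequality, it gives $\EE F\le(\frac12+o(1))e^{-\EE S_1}$.

The function $S$ is $2$-Lipschitz, so $\Var S\le16$ by \eqref{eq:poincare}. Since $(y-H)_+\le y^2/(4H)$ for all real $y$, it follows that $\EE S_1\ge M-4/H$. Hence $\EE F\le(\frac12+o(1))e^{-M}$.

Finally, the second part of Lemma \ref{lem:slack} bounds the remainder:
\[
\EE[\bar\mu-F]\le\ell^{-1/2}\,\EE\big[\bar\mu^{3/2}\big]=O\big(e^{(M-H)/2-3m/2}\big)=O\big(m^{3/2}e^{-H/2}\big)\,e^{-M}=o(e^{-M}).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:euclid}
As $r_m/\lambda\to\infty$, uniformly over all dimensions and instances,
\[
\norm{\bias}_2\le\big(\tfrac12+o(1)\big)\,\lambda\Big(\sum_{i=1}^ne^{-2x_i/\lambda}\Big)^{1/2}.
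\]
The constant $\frac12$ is attained when $A=0$.
\end{corollary}
\begin{proof}
If $\beta_i>0$, then $m_i\ge x_i$, and so $\nu_i\le(\frac12+o(1))e^{-x_i}$. Apply the Cauchy--Schwarz inequality to the positive terms of \eqref{eq:identity}. When $A=0$, $\beta_i=\psi(x_i)=\frac12e^{-x_i}$.
\end{proof}

\section{Analysis of the Worst-Case Bias}

This section determines how much bias the equations can concentrate on a single count. This is the quantity that \eqref{eq:old} estimates.

\begin{definition}[Worst-case bias]
For $n\ge2$ and $t\ge0$, let $W_n(t)$ be the supremum of $\norm{\bias}_\infty/\lambda$ over all instances of dimension $n$ with $r_m=t\lambda$. With $N=n-1$, let
\[
\Phi_n(t)=\max\Big\{1,\ \max_{0\le y\le1}\sqrt{Ny(1-y)}\;e^{-ty/N}\Big\}.
\]
\end{definition}

The lower bound needs only one equation with positive coefficients. Its feasible regions are bounded, so it also holds under the hypothesis of \cite{ZVF}.

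\begin{lemma}\label{lem:lower}
For all $n\ge2$ and $t\ge0$,
\[
W_n(t)\ge\tfrac12e^{-t}\,\Phi_n(t)\,\exp\Big(-\frac1{2\max\{1,t\}}\Big).
\]
\end{lemma}
\begin{proof}
Take $A=\bm c^\top$ for a unit vector $\bm c$ with positive entries, and let $\bm b=A\bx$. The off-diagonal entries of $\Pi=I-\bm c\bm c^\top$ are negative, so \eqref{eq:kkt} gives
\[
0\le s_i\le x_i+(\Pi\noise)_i+\Pi_{ii}\mu_i .
\]
Thus $\mu_i\ge(-x_i-(\Pi\noise)_i)_+/\Pi_{ii}$. Jensen's inequality, conditionally on $\eta_i$, yields
\begin{equation}\label{eq:nulower}
\nu_i\ge\psi(x_i/\Pi_{ii})=\tfrac12e^{-x_i/\Pi_{ii}}.
\end{equation}
On the other hand, if some $x_k\to\infty$, then $m_k\ge x_k-4\sqrt n\to\infty$ by Theorem \ref{thm:main}, and $\nu_k\to0$ by Lemma \ref{lem:slack}.

First set $x_1=t$ and send the other counts to infinity. By \eqref{eq:identity} and \eqref{eq:nulower}, $W_n(t)\ge\frac12\Pi_{11}e^{-t/\Pi_{11}}$. Letting $c_1\to0$ gives $W_n(t)\ge\frac12e^{-t}$.

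Next, let $y\in(0,1)$ attain the inner maximum in $\Phi_n(t)$, and put $\delta=y/N$. Stationarity reads $\frac1{2y}-\frac1{2(1-y)}=\frac tN$, so $\delta\le y\le\frac12$ and $t\delta\le\frac12$. Choose $c_i=\sqrt\delta$ and $x_i=t$ for $i\le N$. Choose $c_n=\sqrt{1-y}$ and send $x_n$ to infinity. Since $-\beta_n=\sum_{i\le N}c_nc_i\nu_i-\Pi_{nn}\nu_n$,
\[
W_n(t)\ge\tfrac12\sqrt{Ny(1-y)}\;e^{-t/(1-\delta)}.
\]
It remains to note that $\frac t{1-\delta}=t+t\delta+\frac{t\delta^2}{1-\delta}$, where the last term is at most $\delta\le\frac1{2\max\{1,t\}}$.
\end{proof}

The second main result states that these two families of instances are asymptotically the worst ones.

\begin{theorem}\label{thm:worst}
As $t\to\infty$, uniformly in $n\ge2$,
\begin{equation}\label{eq:exact}
W_n(t)=(1+o(1))\,\tfrac12e^{-t}\,\Phi_n(t).
\end{equation}
Moreover, there are universal constants $c,C>0$ such that, for all $n\ge2$ and $t\ge0$,
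\begin{equation}\label{eq:order}
c\,e^{-t}\Big(1+\frac n{\sqrt{n+t}}\Big)\le W_n(t)\le C\,e^{-t}\Big(1+\frac n{\sqrt{n+t}}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Write $\Phi=\Phi_n(t)$. The choice $y=\frac12$ shows that
\begin{equation}\label{eq:half}
\Phi\ge\tfrac12\sqrt N\,e^{-t/(2N)}.
\end{equation}
Lemma \ref{lem:lower} is the lower bound in \eqref{eq:exact}. The upper bound is proved in two cases.

\emph{Case 1: $n\ge t^{3/2}$.} By Lemma \ref{lem:sharp}, there is a $q=(\frac12+o(1))e^{-t}$ such that $\nu_i\le q$ whenever $\beta_i>0$. Then \eqref{eq:identity} gives $\norm{\bias}_2^2\le q\norm{\bias}_1$, that is,
\[
\sum_{i=1}^n\Big(|\beta_i|-\frac q2\Big)^2\le\frac{nq^2}4 .
\]
Hence $\norm{\bias}_\infty\le q(1+\sqrt n)/2$. In this case $n\to\infty$ and $t/N\to0$, so \eqref{eq:half} gives $(1+\sqrt n)/2\le(1+o(1))\Phi$.

\emph{Case 2: $n<t^{3/2}$.} Theorem \ref{thm:main} gives $\norm{\bias}_\infty=o(1)$, so $m_i\ge t-o(1)$ for every $i$. By \eqref{eq:identity} and Lemma \ref{lem:sharp}, every $j$ satisfies
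\[
|\beta_j|\le\big(\tfrac12+o(1)\big)e^{-t}\Big(\Sigma_j+\frac1t\sum_i|\Pi_{ij}|\Big),\qquad\Sigma_j=\sum_i|\Pi_{ij}|\,e^{-\delta_it}.
\]
Here $\frac1t\sum_i|\Pi_{ij}|\le\sqrt n/t\le t^{-1/4}$. Since $\Phi\ge1$, it suffices to show that $\Sigma_j\le(1+o(1))\Phi$.

If $\delta_j=0$, then $\Pi\unit_j=\unit_j$ and $\Sigma_j=1$. Otherwise, put $y_i=\Pi_{ij}^2/\delta_j$ for $i\ne j$. The matrix $I-\Pi$ is positive semidefinite, so $y_i\le\delta_i$. The identity $\Pi^2=\Pi$ gives $\sum_{i\ne j}y_i=1-\delta_j$. Define
\[
h(v)=\max_{0\le w\le v}\sqrt w\,e^{-tw}.
\]
On $(0,\frac1{2t}]$, the derivative $h'(v)=e^{-tv}(1-2tv)/(2\sqrt v)$ is non-negative and decreasing, and $h$ is constant afterwards. Thus $h$ is concave, and
\[
\Sigma_j\le e^{-\delta_jt}+\sqrt{\delta_j}\sum_{i\ne j}h(y_i)\le e^{-\delta_jt}+\sqrt{\delta_j}\,Nh\Big(\frac{1-\delta_j}N\Big).
\]
For each $y\in[0,1]$, there is a $y'\le y$ with $Nh(y/N)=\sqrt{Ny'}e^{-ty'/N}$. Therefore
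\begin{equation}\label{eq:envelope}
\sqrt{1-y}\;Nh(y/N)\le\Phi .
\end{equation}
If $\delta_j\ge t^{-1/2}$, then \eqref{eq:envelope} with $y=1-\delta_j$ gives $\Sigma_j\le e^{-\sqrt t}+\Phi$. If $\delta_j<t^{-1/2}$, use $Nh(\frac1N)\le2Nh(\frac1{2N})\le2\sqrt2\,\Phi$, which follows from concavity and \eqref{eq:envelope}. It gives $\Sigma_j\le1+2\sqrt2\,t^{-1/4}\Phi$. Both bounds are at most $(1+o(1))\Phi$, which proves \eqref{eq:exact}.

It remains to prove \eqref{eq:order}. The ratio $W_n(t)/(e^{-t}\Phi)$ is bounded below by Lemma \ref{lem:lower}. It is bounded above by \eqref{eq:exact} when $t$ exceeds a universal $t_0$, and by Theorem \ref{thm:main} and \eqref{eq:half} when $t\le t_0$. Finally, the inner maximum in $\Phi$ is at most $\min\{\sqrt N,N/\sqrt t\}\le\sqrt2N/\sqrt{N+t}$. The choice $y=\frac N{2(N+t)}$ shows that it is at least $N/(2\sqrt{e(N+t)})$.
\end{proof}

Evaluating $\Phi_n(t)$ gives, as $t\to\infty$,
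\[
W_n(t)\sim\frac{\sqrt n}4\,e^{-t}\quad\text{if }\frac tn\to0,\qquad\qquad
W_n(t)\sim\frac12\max\Big\{1,\frac{n-1}{\sqrt{2et}}\Big\}e^{-t}\quad\text{if }\frac tn\to\infty .
\]
In the first regime, the extremal instances have a simple meaning for fairness. Many small counts are each pushed slightly upward, and one large count with a heavy coefficient pays for all of them.

\section{Analysis of Bias in Hierarchical Data}

Census constraints cannot concentrate bias in this way. The relevant parameter is $\kappa=\max_j\sum_i|\Pi_{ij}|$, which can be computed from the public matrix $A$.

\begin{theorem}\label{thm:kappa}
If $14\kappa e^{-r_m/\lambda}\le1$, then $\norm{\bias}_\infty\le14\kappa\lambda e^{-r_m/\lambda}$.
\end{theorem}
\begin{proof}
If $\Pi=0$, there is no bias. Otherwise $\kappa\ge1$, because $\kappa$ is an operator norm of a non-zero projector. Hence $e^{t-1}>5$.

For $c\ge1$, let $B(c)$ be the $l_\infty$-norm of the bias of the instance $(A,c\bm b,c\bx)$. The error in that instance is $c(\bs(\noise/c)-\bx)$, whose Euclidean norm is at most $\norm{\noise}_2$. So $B$ is continuous by dominated convergence. By Theorem \ref{thm:main}, $B(c)\to0$ as $c\to\infty$.

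Whenever $B(c)\le1$, all expected released counts are at least $t-1$. Then \eqref{eq:identity} and Lemma \ref{lem:slack} give
\[
B(c)\le\frac{4\kappa}{e^{t-1}-1}<5e\kappa e^{-t}<14\kappa e^{-t}\le1 .
\]
Thus $B$ never equals $1$. By continuity, $B(1)<1$, and the last display applies at $c=1$.
\end{proof}

\begin{corollary}\label{cor:tree}
Let the counts be indexed by the nodes of a rooted tree of depth $D\ge1$. Suppose that the equations make each internal node the sum of its children, and fix the values of an arbitrary set of nodes. If $r_m\ge\lambda\log(28D)$, then the bias of program \eqref{program} satisfies
\[
\norm{\bias}_\infty\le28D\lambda\,e^{-r_m/\lambda}.
\]
\end{corollary}
\begin{proof}
It suffices to show that $\kappa\le2D$. Give the root a new parent $o$, and associate each node with the arc from its parent to it. Identify all leaves with $o$, and delete the arcs of the fixed nodes. Then $\ker A$ is the space of circulations of the resulting graph. Every simple cycle passes through $o$, and it has at most $\max\{2D,D+1\}=2D$ arcs.

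If node $j$ is fixed, then $\Pi\unit_j=\bm0$. Otherwise, $\bm f=\unit_j-\Pi\unit_j$ is a unit flow from the tail of arc $j$ to its head. It is orthogonal to all circulations, so it has no directed cycle once the arcs in its support are oriented along the flow. By flow decomposition, $\bm f$ is a convex combination of signed indicator vectors of simple paths between the ends of arc $j$. Hence $\Pi\unit_j=\unit_j-\bm f$ is a convex combination of $\bm0$ and signed indicator vectors of simple cycles, and $\norm{\Pi\unit_j}_1\le2D$.
\end{proof}

For a hierarchy of nation, states, and counties, $D=2$. The bias of every count is then at most $56\lambda e^{-r_m/\lambda}$ once $r_m\ge4.1\lambda$, regardless of the number of counties and of the total population.

\section{Conclusion}

This paper determined the worst-case bias of projecting Laplace-perturbed data onto linear equations and non-negativity constraints, as a function of the dimension and the smallest count. In Euclidean norm, the bias never exceeds a constant multiple of the bias of clipping. A single count can carry about $\sqrt n/2$ times the clipping bias of the smallest count, and asymptotically no more. For hierarchies, this factor is at most proportional to the depth once $r_m\ge\lambda\log(28D)$. The proofs use the Poincar\'e inequality of the continuous Laplace distribution, so they do not cover geometric or discrete Gaussian noise. Whether the comparison with clipping holds for those mechanisms is left open.

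\end{document}
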